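# The Threshold of the Sum-of-Squares Hierarchy for Finite Alphabet Solutions of Underdetermined Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of a vector with $N$ independent, identically distributed entries in a fixed real alphabet of size $p$ from $n$ Gaussian measurements, when $n/N\to\delta$. For equiprobable letters, linear programming has threshold $(p-1)/p$, and it has been asked whether this ratio expresses an uncertainty principle. We determine the threshold of the fixed levels of the sum-of-squares (Lasserre) hierarchy, for every alphabet and every letter distribution. It is a constant $\delta^*$ given by a scalar variational formula. Above $\delta^*$, some fixed level recovers the signal exactly with high probability. Below $\delta^*$, every fixed level has feasible points at distance of order $\sqrt N$ from the signal. The constant $\delta^*$ is always strictly smaller than the linear programming threshold, which no fixed level of the Sherali–Adams hierarchy improves. For binary signals, $0.495<\delta^*<1/2$.

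## I. INTRODUCTION

A receiver with fewer antennas than users has to solve an underdetermined linear system whose unknowns lie in a finite alphabet. The usual tractable approach replaces the alphabet constraint by a convex one. The basic question is then how many measurements such a relaxation needs.

For two letters, linear programming needs $n/N>1/2$ [2], [3]. Aïssa-El-Bey, Pastor, Aziz Sbaï and Fadlallah [1] treat $p$ letters by representing each unknown through its $p$ indicator variables. They conjecture the threshold $(p-1)/p$ and ask whether it can be read as an uncertainty principle. Their program has the same solutions as the box relaxation, so the conjectured value follows from the face counts in [3]; see also [4]. The box relaxation has since been analyzed in noise [5], and limits of symmetric convex penalties are established in [6].

The program of [1] is also the first step of the Sherali–Adams [7] and Lasserre [8] hierarchies, which introduce variables for products of indicators. Semidefinite relaxations of this kind are widely used in detection [9], and have been proposed for underdetermined binary systems [10], [11]. To our knowledge, their thresholds for this problem have not been determined. Thresholds of a basic semidefinite relaxation in other models are predicted by non-rigorous methods in [12].

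In this paper, we find the thresholds of both hierarchies for Gaussian matrices and levels that do not grow with $N$. The linear hierarchy stays at the threshold of [1]. The semidefinite hierarchy passes it and stops at a constant $\delta^*$, for which we prove matching upper and lower bounds. The formula for $\delta^*$ involves two ratios, one for the means and one for the standard deviations of a relaxed solution.

The recovery proof combines Gordon's inequality [13] with correlation rounding [14], [15]. The failure proof obtains the means by approximate message passing [16], [17], and then extends means and covariances to higher moments. The closest work on that last step concerns centred sign vectors. Ghosh, Jeronimo, Jones, Potechin and Rajendran [18] construct pseudo-expectations of polynomial degree on a random subspace. Kunisky [19] gives deterministic extensions of positive definite moment matrices, and we borrow his idea of checking positivity on multiharmonic tensors. Our extension theorem is limited to fixed degree. In exchange, it is deterministic and allows exact linear constraints, nonzero means, unequal variances and any alphabet. These features are needed to reach $\delta^*$.

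## II. PROBLEM STATEMENT

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\circ$ is the entrywise product. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. The positive constants $c,C$ do not depend on $N$ and may change from line to line. "W.h.p." means with probability tending to one.

Fix an alphabet $\mathcal F=\{\alpha_1<\dots<\alpha_p\}\subset\mathbb R$ with $p\ge2$, and a law $\pi$ on $\mathcal F$ with all $\pi_j>0$. We observe
$$y=Af,$$
where $f$ has $N$ independent entries of law $\pi$. The $n\times N$ matrix $A$ is independent of $f$ and has independent $\mathcal N(0,1/n)$ entries. Throughout, $n/N\to\delta\in(0,1)$, and $P$ is the orthogonal projector onto $\ker A$.

Let $\mathcal P_d$ be the span of the functions of $x\in\mathcal F^N$ that depend on at most $d$ coordinates. These are the polynomials of degree at most $d$ in the indicator variables.

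**Definition II.1: The two hierarchies.** All functionals below are linear and satisfy $L[1]=1$.

- A functional $L$ on $\mathcal P_d$ is feasible for $(LP_d)$ if $L[q]\ge0$ for every nonnegative function $q$ of at most $d$ coordinates, and $L[(Ax-y)q]=0$ for all $q\in\mathcal P_{d-1}$.
- A functional $L$ on $\mathcal P_{2d}$ is a *pseudo-expectation of level $d$* if $L[q^2]\ge0$ for all $q\in\mathcal P_d$. It is feasible for $(SDP_d)$ if also $L[(Ax-y)q]=0$ for all $q\in\mathcal P_{2d-1}$.

A relaxation *recovers* $f$ if every feasible $L$ satisfies $L[x]=f$.

Both programs have size $N^{O(d)}$. The feasible set of $(LP_1)$ is the solution set of the transformation-based program of [1].

A pseudo-expectation of level $d$ assigns genuine, consistent laws to all sets of at most $d$ coordinates. Conditioning it on an event $B$ that involves $k$ coordinates, through $q\mapsto L[q1_B]/L[1_B]$, gives a pseudo-expectation of level $d-k$.

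## III. THE THRESHOLD

**Definition III.1: Profiles.** A *profile* is a random triple $(\alpha,g,\nu)$. Here $\alpha$ has law $\pi$, $g$ is standard normal and independent of $\alpha$, and $\nu$ is a probability distribution on $\mathcal F$. Let $\alpha+h$ and $s$ be the mean and standard deviation of $\nu$. Put
$$R_1=\frac{(\mathbb E[gh])_+^2}{\mathbb Eh^2},\qquad R_2=\frac{(\mathbb Es)^2}{\mathbb Es^2},\qquad \delta^*=\sup\min(R_1,R_2),\tag{1}$$
where the supremum is over profiles with $\mathbb Eh^2>0$ and $\mathbb Es^2>0$.

We also set $\delta_{LP}=1-(\pi_1+\pi_p)/2$, which equals $(p-1)/p$ for equiprobable letters.

**Theorem III.1** *In the model of Section II, the following hold.*

*a) If $\delta>\delta^*$, there is a level $d$, depending only on $\mathcal F,\pi,\delta$, such that $(SDP_d)$ recovers $f$ w.h.p.*

*b) If $\delta<\delta^*$, there is $c>0$ such that, for every fixed $d$, w.h.p. $(SDP_d)$ has a feasible point with $|L[x]-f|\ge c\sqrt N$.*

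*c) Statements a) and b) hold for $(LP_d)$ with $\delta_{LP}$ in place of $\delta^*$. In a), $d=1$ suffices.*

*d) $\delta^*<\delta_{LP}$.*

Parts a)–c) are proved in Section IV and part d) in Section V. We first record some properties of profiles.

A law on $\mathcal F$ with mean $m\in[\alpha_j,\alpha_{j+1}]$ can have exactly the variances
$$(m-\alpha_j)(\alpha_{j+1}-m)\le s^2\le(m-\alpha_1)(\alpha_p-m).\tag{2}$$
Define $\hat g=\max(g,0)$ if $\alpha=\alpha_1$, $\hat g=\min(g,0)$ if $\alpha=\alpha_p$, and $\hat g=g$ otherwise. Then $\mathbb E\hat g^2=\delta_{LP}$ and $gh\le\hat gh$, so
$$R_1\le\delta_{LP}.\tag{3}$$
Call a profile *clipped* if $\alpha+h$ is the point of $[\alpha_1,\alpha_p]$ nearest to $\alpha+\tau g$, for some $\tau>0$. For such profiles $h/\tau\to\hat g$ in $L^2$, and $R_1\to\delta_{LP}$, as $\tau\to0$.

**Lemma III.1** *If a profile with $\mathbb E(h^2+s^2)>0$ satisfies $\mathbb E[gh]\ge\sqrt\delta\|h\|_2$ and $\mathbb Es\ge\sqrt\delta\|s\|_2$, then $\delta\le\delta^*$.*

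**Proof:** Only the cases $s=0$ and $h=0$ need an argument.

If $s=0$, then $\nu$ is a point mass. Move a little mass to a neighbouring letter so that $s$ becomes a small constant. This gives $R_2=1$ and changes $R_1$ arbitrarily little.

If $h=0$, then $s$ vanishes on the two extreme letters, so $\delta\le1-\pi_1-\pi_p<\delta_{LP}$. Replace $\nu$ by $(1-t)\nu+t\nu'$, where $\nu'$ is a clipped profile with $R_1>\delta$. The mixture has the same $R_1$ as $\nu'$, and its $R_2$ tends to that of $\nu$ as $t\to0$. ∎

## IV. RECOVERY AND FAILURE OF THE RELAXATIONS

### A. Constraints imposed by the kernel

We use two classical facts. The first is Gordon's inequality [13]. For a closed subset $S$ of the unit sphere, put $w(S)=\mathbb E\max_{u\in S}\langle\mathbf g,u\rangle$, with $\mathbf g$ a standard normal vector. Then
$$\mathbb E\min_{u\in S}\sqrt n|Au|\ge\sqrt{n-1}-w(S).$$
The second is Kashin's theorem [20]. W.h.p.,
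$$\|u\|_1\ge c\sqrt N|u|\quad\text{on }\ker A\text{ and on the row space of }A.\tag{4}$$
The singular values of $A$ also lie in $[c,C]$ w.h.p.

For $b\in(0,\infty)^N$, let $S(b,\theta)$ be the set of unit vectors with $\sum u_i^2/b_i\le\theta$. By the Cauchy–Schwarz inequality,
$$w(S(b,\theta))^2\le\theta\sum_i b_i.\tag{5}$$

**Lemma IV.1** *If $w(S)\le(1-\epsilon)\sqrt n$ and $n$ is large, the probability that $S\cap\ker A$ contains $k$ orthonormal vectors is at most $e^{-\epsilon^2kn/3}$.*

**Proof:** Consider the minimum of $\sqrt n\|AU\|_F$ over the $N\times k$ matrices $U$ with orthonormal columns in $S$. It is a 1-Lipschitz function of $\sqrt nA$, and its mean is at least $\sqrt k(\sqrt{n-1}-w(S))$. Gaussian concentration gives the bound. ∎

Given $f$, let $I$ be a random index such that $f_I$ has law $\pi$ and $I$ is uniform within each letter class. Then $\mathbb P(I=i)=(1+o(1))/N$ uniformly in $i$.

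**Lemma IV.2** *For each $\epsilon\in(0,\sqrt\delta)$ there is $\gamma>0$ such that the following hold w.h.p.*

*a) For every $h\in\ker A$, the index $I$ can be coupled with a standard normal $g$, independent of $f_I$, so that $\mathbb E[gh_I]\ge(\sqrt\delta-\epsilon)\|h_I\|_2$.*

*b) For every $H\succeq0$ with $AH=0$ and $\|H\|\le\gamma\operatorname{tr}H$, the numbers $s_i=\sqrt{H_{ii}}$ satisfy $\mathbb Es_I\ge(\sqrt\delta-\epsilon)\|s_I\|_2$.*

**Proof:** a) Within each letter class, the empirical law of a standard normal vector $\mathbf g$ approaches $\mathcal N(0,1)$ in quadratic Wasserstein distance. Hence $I$ can be coupled with a standard normal $g$, independent of $f_I$, so that $\|\mathbf g_I-g\|_2$ has mean $o(1)$ over $\mathbf g$. Every unit vector $h$ violating a) then satisfies
$$\langle\mathbf g,h\rangle\le\big(\sqrt\delta-\epsilon+\|\mathbf g_I-g\|_2\big)(1+o(1))\sqrt N+o(1)|\mathbf g|.$$
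The set of these vectors has width at most $(\sqrt\delta-\epsilon+o(1))\sqrt N$. By Lemma IV.1, it misses $\ker A$ w.h.p.

b) Put $\beta=\epsilon/4$ and $\theta=\sqrt\delta-\beta$. There are at most $2^{N/\beta}$ vectors $b$ whose entries are positive multiples of $\beta$ with $\sum b_i\le\theta N$. Apply (5), Lemma IV.1 and a union bound. For a large constant $k$, w.h.p. the compression of $\operatorname{diag}(1/b_i)$ to $\ker A$ has fewer than $k$ eigenvalues at most $\theta$, for every such $b$.

Normalize $\operatorname{tr}H=N$, and suppose that $\sum s_i\le(\theta-\beta)N$. Let $b_i$ be the least positive multiple of $\beta$ with $b_i\ge s_i$. Then
$$(\theta-\beta)N\ge\sum_iH_{ii}/b_i\ge\theta(N-k\|H\|).$$
This is impossible when $\gamma<\beta/k$. Therefore $\sum s_i>(\sqrt\delta-\epsilon/2)N$, which proves b). ∎

If $L$ is feasible for $(LP_1)$, then $L[x]-f\in\ker A$. Lemma IV.2 a) and (3) force this vector to vanish when $\delta>\delta_{LP}$. This is the known recovery half of Theorem III.1 c).

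### B. Recovery above the threshold

Write $z=x-f$. We first prove approximate recovery.

**Proposition IV.1** *Let $\delta>\delta^*$ and $\epsilon>0$. There are $d$ and $c_0>0$ such that, w.h.p., every pseudo-expectation of level $d$ with $L|Az|^2\le c_0N$ satisfies $L|z|^2\le\epsilon N$.*

**Proof:** The laws of profiles form a weakly compact set, on which the expectations in (1) are continuous. By Lemma III.1, there is $\theta>0$ such that no profile with $\mathbb E(h^2+s^2)\ge\epsilon/3$ satisfies both
$$\mathbb E[gh]\ge\sqrt\delta\|h\|_2-\theta,\qquad\mathbb Es\ge\sqrt\delta\|s\|_2-\theta.\tag{6}$$

Let $d=k+2$, and suppose that $L|Az|^2\le c_0N$ and $L|z|^2>\epsilon N$. Take independent uniform indices $i,j_1,\dots,j_k$. The mutual informations between $x_i$ and $x_{j_t}$, given $x_{j_1},\dots,x_{j_{t-1}}$, sum over $t$ to at most $\log p$. By Pinsker's inequality, there is a set of fewer than $k$ coordinates such that the covariance matrix of $x$, conditioned on these coordinates, has mean squared Frobenius norm at most $CN^2/k$.

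Since $|z|^2\le CN$, the conditional value of $|z|^2$ exceeds $\epsilon N/2$ with probability at least $c\epsilon$. By Markov's inequality, some outcome gives a conditioned functional $L'$, with covariance matrix $H$, such that
$$L'|z|^2>\epsilon N/2,\qquad\|H\|\le C_\epsilon N/\sqrt k,\qquad L'|Az|^2\le C_\epsilon c_0N.$$
Put $h=L'[z]$. The triangle inequality for standard deviations gives
$$|h-Ph|^2+\sum_i\Big(\sqrt{H_{ii}}-\sqrt{(PHP)_{ii}}\Big)^2\le L'|z-Pz|^2\le C_\epsilon c_0N.$$

Apply Lemma IV.2 to $Ph$ and $PHP$, with an accuracy much smaller than $\theta$. If the hypothesis of part b) fails, then $\operatorname{tr}(PHP)\le C_\epsilon N/(\gamma\sqrt k)$, and both $\mathbb Es$ and $\|s\|_2$ are small.

In either case, let $\nu_i$ be the law of $x_i$ under $L'$. For $k$ large and $c_0$ small, the profile $(f_I,g,\nu_I)$ satisfies (6) and has $\mathbb E(h^2+s^2)\ge\epsilon/3$. This is a contradiction. ∎

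**Proof of Theorem III.1 a):** Take $d$ from Proposition IV.1, for a small $\epsilon$ to be chosen. Let $L$ be feasible for $(SDP_{d+1})$, and suppose that $Q=L[zz^T]\ne0$. We have $AQ=0$.

The proposition applies to $L$ conditioned on each event $\{z_i\neq0\}$ of positive mass. Since $|z_iz_j|\le C1_{\{z_i\ne0\}}z_j^2$, we obtain
$$\sum_{i,j}|Q_{ij}|\le C\epsilon N\sum_iL[1_{\{z_i\ne0\}}]\le C\epsilon N\operatorname{tr}Q.$$
Let $u\in\ker A$ be a top unit eigenvector of $Q$, with sign vector $\sigma$. By (4),
$$\sigma^TQ\sigma\ge\|Q\|\,\|u\|_1^2\ge cN\|Q\|.$$
Hence $\|Q\|\le C\epsilon\operatorname{tr}Q$, where $C$ does not depend on $\epsilon$.

Put $h=L[z]$ and $H=Q-hh^T$. Both $|h|^2$ and $\|H\|$ are at most $\|Q\|$. For small $\epsilon$, it follows that $H\ne0$ and $\|H\|\le C\epsilon\operatorname{tr}H$.

Fix an accuracy smaller than $\sqrt\delta-\sqrt{\delta^*}$ in Lemma IV.2, and choose $\epsilon$ so that $C\epsilon\le\gamma$. Both parts of that lemma apply, and the resulting profile contradicts Lemma III.1. Thus $Q=0$ and $L[x]=f$. ∎

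### C. Failure below the threshold

We need three results, which are proved in the appendices. The first extends means and covariances to higher moments.

**Theorem IV.1** *For all $\mathcal F,d,K$ there is $\mu>0$, independent of $N$, with the following property. Suppose that:*

- *$\nu_1,\dots,\nu_N$ are laws on $\mathcal F$ with all masses at least $1/K$ and with mean vector $m$;*
- *$M\succeq0$ has its nonzero eigenvalues and its diagonal entries in $[1/K,K]$, and $\|(M\circ M)^{-1}\|_\infty\le K$;*
- *$H$ is symmetric, its range lies in that of $M$, $\|H\|\le K$, and $H_{ii}=\operatorname{Var}\nu_i$;*
- *the off-diagonal entries of $M$ and $H$ are at most $\mu$ in absolute value.*

*Then there is a functional $L$ on $\mathcal P_{2d}$ with $L[1]=1$ and $L[x]=m$ that is nonnegative on nonnegative functions of $d$ coordinates, and satisfies*
$$L[\langle w,x-m\rangle q]=0\qquad(w\in\ker M,\ q\in\mathcal P_{2d-1}).$$
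*If $H=M$, then $L$ is a pseudo-expectation of level $d$.*

The second result gives a profile for which message passing converges.

**Lemma IV.3** *Let $\delta<\delta_{LP}$. There is a profile $\nu=\nu(g,\omega)$, where $\omega$ is independent of $g$ and determines $\alpha$, with the following properties. Its masses are bounded below and are Lipschitz in $g$, uniformly in $\omega$. It satisfies $R_1=\delta$ and*
$$\psi(t):=\frac{\mathbb E[h(g,\omega)h(g_t,\omega)]}{\mathbb Eh^2}>t\qquad(0\le t<1),$$
*where $(g,g_t)$ is a standard normal pair of correlation $t$, independent of $\omega$. If $\delta<\delta^*$, we can also require $R_2>\delta$.*

The third result is a converse to Lemma IV.2 b).

**Lemma IV.4** *Let $s\in[1/K_0,K_0]^N$ be deterministic, with $(\sum s_i)^2\ge(1+1/K_0)\,n\sum s_i^2$. Let $Z$ be a deterministic matrix with a fixed number of orthonormal columns and entries $o(1)$. Then w.h.p. there is $M\succeq0$ such that:*

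- *its range is $\ker A\cap\ker Z^T$;*
- *its nonzero eigenvalues lie in $[1/K,K]$, and $\|(M\circ M)^{-1}\|_\infty\le K$;*
- *all entries of $M-\operatorname{diag}(s_i^2)$ are uniformly $o(1)$.*

*The constant $K$ depends only on $K_0$ and $\delta$.*

**Proof of Theorem III.1 b) and of the failure half of c):** Fix $d$, and take the profile of Lemma IV.3.

*Step 1: Approximate means.* Put $\eta=\sqrt\delta\,h/\|h\|_2$. Then $\mathbb E\eta^2=\delta$ and $\mathbb E\,\partial_g\eta=\mathbb E[g\eta]=\delta$. Draw independent copies $\omega_i$ of $\omega$, with letters $f_i$, and an independent standard normal vector $g^0$. Starting from $r^{-1}=0$, define
$$\eta^t_i=\eta(g^t_i,\omega_i),\qquad r^t=A\eta^t+r^{t-1},\qquad g^{t+1}=\eta^t-A^Tr^t.$$

State evolution [17, Theorem 1 and Corollary 2] gives the following for fixed $T$. Averages over $i$ of functions of $(g_i^0,\dots,g_i^T,\omega_i)$, uniformly pseudo-Lipschitz in the $g$ variables, converge in probability to their expectations at $(G^0,\dots,G^T,\omega)$. The $G^t$ are jointly normal, centred and independent of $\omega$. The variable $G^0$ is standard and independent of the others, and
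$$\mathbb E[G^{t+1}G^{t'+1}]=\delta^{-1}\mathbb E[\eta(G^t,\omega)\eta(G^{t'},\omega)]=\lim\langle r^t,r^{t'}\rangle/n.\tag{7}$$

Every $G^t$ has variance one. The correlations $c_t=\mathbb E[G^tG^{t+1}]$ satisfy $c_0=0$ and $c_{t+1}=\psi(c_t)$, so they tend to one. Moreover,
$$|A\eta^T|^2/n=|r^T-r^{T-1}|^2/n\to2(1-c_T).$$

*Step 2: Exact means.* Let $h^T_i=h(g_i^T,\omega_i)$ and $s_i=s(g_i^T,\omega_i)$. By duality from (4), there is a vector $\xi$ such that, w.h.p.,
$$A(h^T+\xi)=0,\qquad\max_i|\xi_i|\le C|Ah^T|/\sqrt N\le\epsilon_T.$$
Here $\epsilon_T$ is deterministic and tends to zero as $T\to\infty$.

Modify $\nu(g_i^T,\omega_i)$ by moving mass between $\alpha_1$ and $\alpha_p$, so that its mean increases by $\xi_i$. Call the result $\nu_i$. For large $T$, all masses remain bounded below. The mean vector $m=f+h^T+\xi$ satisfies
$$Am=y,\qquad|m-f|\ge c\sqrt N,$$
with $c$ independent of $T$. The variances are $v_i=s_i^2+O(\epsilon_T)$.

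*Step 3: An independent copy of the matrix.* Let $Z$ be an orthonormal basis of the span of $\eta^0,\dots,\eta^T,g^1,\dots,g^T$. We claim that its entries are $o(1)$.

The function $\eta$ is bounded and continuous in $g$, and is nonconstant in $g$ with positive probability. Hence, if $(G^0,\dots,G^t)$ is nondegenerate, the variables $\eta(G^j,\omega)$ and $G^j$, $j\le t$, are linearly independent in $L^2$. By (7), nondegeneracy passes from $t$ to $t+1$. The spanning vectors therefore have a nonsingular limiting Gram matrix. Their entries are $o(\sqrt N)$, because state evolution makes their empirical squares uniformly integrable. This proves the claim.

Condition on $(\omega_i)$ and on the iterates through $g^T$ and $r^T$. These reveal only the products $A\eta^t$, $t\le T$, and $A^Tr^t$, $t<T$. Let $P_\eta^\perp$ and $P_r^\perp$ project away from the corresponding vectors $\eta^t$ and $r^t$. By Gaussian conditioning [16],
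$$P_r^\perp AP_\eta^\perp=P_r^\perp\tilde AP_\eta^\perp,$$
where $\tilde A$ is a copy of $A$ independent of the revealed data. Since $A^Tr^t=\eta^t-g^{t+1}$, we get $Au=P_r^\perp\tilde Au$ whenever $Z^Tu=0$. Thus
$$\ker\tilde A\cap\ker Z^T\subset\ker A.$$

*Step 4: Covariances.* If $\delta<\delta^*$, then $R_2>\delta$, so Lemma IV.4 applies to $\tilde A$, $Z$ and $s$. Call the resulting matrix $M$, and put $H_0=M$.

For part c), take instead a large constant $\Lambda$. The lemma applies to the vectors with entries $\sqrt\Lambda$ and $\sqrt{\Lambda+s_i^2}$, and gives matrices $M$ and $M'$. Put $H_0=M'-M$.

In both cases $H_0-\operatorname{diag}(s_i^2)$ has entries $o(1)$, and the constants do not depend on $T$. Correct the diagonal by setting
$$H=H_0+M\operatorname{diag}(w)M,\qquad w=(M\circ M)^{-1}(v-\operatorname{diag}H_0).$$
Then $H_{ii}=v_i$ and $\|H-H_0\|\le C\epsilon_T+o(1)$. The range of $H$ lies in that of $M$, hence in $\ker A$.

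For part c), apply Theorem IV.1 to $(M,H)$, with $T$ so large that $C\epsilon_T<\mu/2$. For part b), note that
$$\|H\circ H-M\circ M\|_\infty\le\|H-M\|\,\|H+M\|.$$
For large $T$, the matrix $H$ is therefore positive semidefinite and satisfies the hypotheses on $M$ with a doubled constant. Apply Theorem IV.1 to $(H,H)$.

In each case the rows of $A$ lie in the required kernel, and $Ax-y=A(x-m)$. The functional obtained is feasible and has mean $m$. ∎

## V. SIZE OF THE GAP

Formula (1) reduces to an optimization over three real parameters. Indeed,
$$1-R_1=\inf_{\tau>0}\mathbb E(g-h/\tau)^2,\qquad1-R_2=\inf_{\sigma>0}\mathbb E(1-s/\sigma)^2.$$
For fixed $\tau,\sigma$, the attainable pairs of expectations form a convex set, since profiles can be chosen at random. The minimax theorem gives
$$1-\delta^*=\inf_{\tau,\sigma>0}\ \max_{0\le t\le1}\ \mathbb E\min_{m,s}\Big[(1-t)\Big(g-\frac{m-\alpha}{\tau}\Big)^2+t\Big(1-\frac s\sigma\Big)^2\Big],$$
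where $m$ and $s\ge0$ range over the region (2).

**Proof of Theorem III.1 d):** By (3), $\delta^*\le\delta_{LP}$. Suppose that $\min(R_1,R_2)\to\delta_{LP}$ along a sequence of profiles, and put $\tau=\|h\|_2/\|\hat g\|_2$. Near equality in (3) gives $\|h/\tau-\hat g\|_2\to0$. Since $h$ is bounded and $\hat g$ is not, $\tau\to0$.

By (2), $s^2\ge c|h|$ when $|h|$ is small, and $s^2\le C|h|$ on the extreme letters. Hence $\mathbb Es^2\ge c\tau$, while $\mathbb E[s^21_{\{\hat g=0\}}]=o(\tau)$.

Now $\mathbb P(\hat g\ne0)=\delta_{LP}$ and $\liminf R_2\ge\delta_{LP}$. Near equality in the Cauchy–Schwarz inequality gives
$$\big\|\,s/\|s\|_2-\delta_{LP}^{-1/2}1_{\{\hat g\ne0\}}\big\|_2\to0.$$
Fix $t>0$, and compare the two limits on the event $\{\alpha=\alpha_1,\ t\le g\le2t\}$. We find that eventually $ct\le\|s\|_2^2/\tau\le Ct$, with constants independent of $t$. Two sufficiently distant values of $t$ give a contradiction. ∎

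**Proposition V.1** *If $p=2$, then $0.495<\delta^*<1/2$. For $p$ equiprobable, equally spaced letters,*
$$0<\frac{p-1}p-\delta^*\le C\frac{\sqrt{\log p}}{p^2},$$
*with an absolute constant $C$.*

**Proof:** Formula (1) is unchanged by translating or dilating the alphabet. Take $\mathcal F=\{0,\dots,p-1\}$.

Let $p=2$ and $a=0.07$. Choose $|h|=\min(\tau|\hat g|,1/2)$ if $\hat g\ne0$, and $|h|=\tau a^2$ otherwise. Then $s^2=|h|(1-|h|)$. We have $\mathbb Eg_+=0.39894\ldots$ and $\mathbb E\sqrt{g_+}=0.41108\ldots$. As $\tau\to0$,
$$R_1\to\frac{(1/2-a^2\,\mathbb Eg_+)^2}{(1+a^4)/2}>0.496,\qquad R_2\to\frac{(\mathbb E\sqrt{g_+}+a/2)^2}{\mathbb Eg_++a^2/2}>0.4957.$$

For general $p$, use a clipped profile whose variance is the value in (2) nearest to $\tau\sigma^2$, where $\sigma^2=2\sqrt{\log p}$. As $\tau\to0$, we have $R_1\to1-1/p$. The limit of $s^2/\tau$ equals $\sigma^2$ except in three cases:

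- $\hat g=0$;
- $\alpha$ is extreme and $0<|\hat g|<\sigma^2/(p-1)$;
- $|\hat g|>\sigma^2$.

Their contributions to the limit of $\mathbb E(1-s/(\sigma\sqrt\tau))^2$ are $1/p$, $O(\sigma^2/p^2)$ and $O(p^{-2})$, respectively. This expectation bounds $1-R_2$ from above. ∎

## VI. DISCUSSION

We add three remarks on the scope of the results.

1) *Noise.* Suppose that $y=Af+w$, and minimize $L|y-Ax|^2$ over pseudo-expectations of level $d$. A minimizer satisfies $L|Az|^2\le4|w|^2$. If $\delta>\delta^*$, Proposition IV.1 therefore gives, for each $\epsilon>0$, a level at which $|L[x]-f|^2\le\epsilon N$ w.h.p., for all noise vectors with $|w|^2\le c_0N/4$.

2) *Other algorithms.* The constant $\delta^*$ limits the hierarchy, and does not limit all efficient methods. For equiprobable binary signals, the threshold of Bayesian message passing is numerically $1/2.0855\approx0.4795$ [21]. By Proposition V.1, there is a range of ratios in which that algorithm has vanishing mean squared error while no fixed level of the hierarchy isolates $f$. With measurements of very high precision, lattice reduction needs far fewer equations [22].

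3) *Meaning of failure.* As in [1], recovery means that the relaxation has a unique estimate. Theorem III.1 b) shows that it cannot certify uniqueness below $\delta^*$. It does not exclude finding $f$ by an additional objective function or by rounding.

## VII. CONCLUSION

For Gaussian measurements of equiprobable letters, the ratio $(p-1)/p$ of [1] is a barrier for every fixed level of the linear hierarchy that starts from their program. It is not a barrier for convex relaxations of polynomial size. The fixed levels of the sum-of-squares hierarchy have the strictly smaller threshold (1).

We have not determined the least level that succeeds at a given $\delta>\delta^*$, and in particular whether level one already attains $\delta^*$. Non-Gaussian matrices, and levels growing at a prescribed rate with $N$, are also outside our results.

## APPENDIX A
## PROOF OF THEOREM IV.1

In this appendix, $\lesssim$ and "bounded" refer to constants depending only on $\mathcal F,d,K$. We take $\mu$ small compared with these constants.

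### A. Reduction to cumulants

At each *site* $i$, choose an orthogonal basis of the centred functions in $L^2(\nu_i)$. Its first element is $x_i-m_i$, and the others have norm one. Label all these functions $u_e$ by the standard basis vectors $e$ of $\mathbb R^{N(p-1)}$.

Put $\Sigma=H\oplus I$ and $\bar\Sigma=M\oplus I$, where the first summand acts on the coordinates $x_i-m_i$. Let $\mathcal V$ be the range of $\bar\Sigma$. For $e,e'$ at the same site,
$$u_eu_{e'}=\Sigma_{ee'}+\sum_{e''}\gamma_{ee'e''}u_{e''},\tag{8}$$
where the coefficients are bounded and $e''$ ranges over that site.

These relations reduce every polynomial, without raising its degree, to monomials with distinct sites. Such monomials form a basis of the functions on $\mathcal F^N$. A functional on formal polynomials of degree at most $r$ therefore defines one on $\mathcal P_r$ exactly when it annihilates the multiples of (8) of degree at most $r$.

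We define $L$ through symmetric cumulant tensors $\kappa_k\in\mathcal V^{\otimes k}$, with $\kappa_1=0$ and $\kappa_2=\Sigma$:
$$L[e^{\langle\theta,u\rangle}]=e^{\Phi(\theta)},\qquad\Phi(\theta)=\sum_k\langle\kappa_k,\theta^{\otimes k}\rangle/k!.$$
This is an identity of formal series through degree $2d$. Since $\Phi$ is constant along $\mathcal V^\perp$, the functional annihilates the multiples of $\langle w,u\rangle$ for $w\perp\mathcal V$. This gives the required linear constraints.

We call the tensor factors *legs*, and write $Y(v)$ for the contraction of one leg of $Y$ with $v$. The relations (8) are equivalent to
$$\partial_e\partial_{e'}\Phi+\partial_e\Phi\,\partial_{e'}\Phi=\Sigma_{ee'}+\sum_{e''}\gamma_{ee'e''}\partial_{e''}\Phi.$$
For $k\ge3$ and $e,e'$ at the same site, this reads
$$\kappa_k(e,e')=\sum_{e''}\gamma_{ee'e''}\kappa_{k-1}(e'')-\sum_S\kappa_{|S|+1}(e)\otimes\kappa_{k-1-|S|}(e').\tag{9}$$
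Here $S$ ranges over the nonempty proper subsets of the $k-2$ remaining legs, and the first factor occupies $S$. We shall solve (9) by induction on $k$.

### B. A class of tensors

Let $\Pi_j^a$ be the coordinate projector that restricts leg $a$ to site $j$. Put
$$\Delta_{ab}=\sum_j\Pi_j^a\Pi_j^b,\qquad|Y|_\circ=\max_{a,j}|\Pi_j^aY|.$$
A *local vector* at $i$ is $\Sigma e$ or $\bar\Sigma e$, with $e$ at site $i$. A *local tensor* at $i$ is a combination, with bounded coefficients, of products of local vectors at $i$. Contracting it with a basis vector of another site gives $\mu$ times a local tensor.

If $H=M$, a *test tensor* is a tensor $F$ such that $F(\Sigma e,\Sigma e')=0$ on every pair of legs, whenever $e,e'$ have the same site. All vectors qualify. If $H\ne M$, the test tensors are only the vectors and scalars. In both cases, contractions of test tensors are test tensors.

Define
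$$|Y|_\star=\sup|\langle Y,F_1\otimes\dots\otimes F_k\rangle|,$$
where the supremum is over all partitions of the legs into blocks and all unit test tensors on those blocks. Then
$$|Y|_\star\le|Y|,\qquad|Y(e)|_\star\le|Y|_\star,\qquad|Y\otimes Y'|_\star\le|Y|_\star|Y'|.\tag{10}$$
For the last inequality, expand $Y'$ in the standard basis, contract each $F_j$ accordingly, and apply the Cauchy–Schwarz inequality.

If $v_l,v_l'$ are local vectors at site $l$, then
$$\Big|\sum_lv_l\otimes Z_l\Big|^2\lesssim\sum_l|Z_l|^2,\qquad\Big|\sum_lv_l\otimes v_l'\otimes Z_l\Big|_\star\lesssim\max_l|Z_l|_\star.\tag{11}$$
The first bound holds because $\Sigma$ and $\bar\Sigma$ have bounded norm. For the second, the pairing vanishes if the two displayed legs lie in one block. Otherwise it is at most $\max_l|Z_l|_\star\sum_l|F_1(v_l)||F_2(v_l')|$, and this sum is bounded by the Cauchy–Schwarz inequality.

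We use two notions.

- A tensor $X$ is *centred at $i$* if $|X|\lesssim1$ and $X=\Lambda+R$, with $\Lambda$ local at $i$ and $|R|_\star\lesssim\mu$. By (10), this property is preserved by tensor products and by contraction with basis vectors.
- A tensor $Y$ of order at least three is *good* if $|Y|_\circ\lesssim1$ and $Y=\sum_l\Lambda_l+R$, with $\Lambda_l$ local at $l$ and $|R|_\star\lesssim\mu$.

If $Y$ is good and $e$ is at site $i$, then $Y(e)$ is centred at $i$. Indeed, $\Lambda_i(e)$ is local and $|R(e)|_\star\lesssim\mu$. The terms $\Lambda_l(e)$ with $l\ne i$ are $\mu$ times local tensors of order at least two, so (11) bounds their sum. The same conclusion is immediate for $Y=\Sigma$.

### C. Correcting one pair of legs

On the range of $\Delta_{ab}$, let $W$ be the inverse of $\Delta_{ab}(\bar\Sigma\otimes\bar\Sigma)\Delta_{ab}$, acting on legs $a,b$. The operator being inverted is the direct sum of $M\circ M$ and a diagonal matrix with entries $M_{ii}$ or $1$. Thus $W$ is symmetric and has bounded absolute row sums.

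Let $W_0$ be the inverse of the diagonal part of that operator, and let $B$ be its off-diagonal part. Then $W-W_0=-W_0BW$. The rows of $B$ have norm $(\sum_{j\ne i}M_{ij}^4)^{1/2}\lesssim\mu$, so the rows of $W-W_0$ have Euclidean norm $\lesssim\mu$.

Define the following operator on legs $a,b$:
$$T_{ab}=(\bar\Sigma\otimes\bar\Sigma)W\Delta_{ab}.$$
It satisfies $\Delta_{ab}T_{ab}=\Delta_{ab}$ and $|T_{ab}Y|\lesssim|\Delta_{ab}Y|$. It commutes with projectors on the other legs and preserves $\mathcal V^{\otimes r}$.

Put $X=W\Delta_{ab}Y$ and $X_l=\Pi_l^aX$. Let $\bar\Sigma_{jl}$ denote the blocks of $\bar\Sigma$. Orthogonality in leg $a$ gives
$$|\Pi_j^bT_{ab}Y|^2\lesssim\sum_l\|\bar\Sigma_{jl}\|^2|X_l|^2.$$
Combining this with the two row bounds on $W$, and with (11), we obtain
$$|\Pi_j^bT_{ab}Y|+|T_{ab}Y|_\star\lesssim\max_l|\Pi_l^a\Pi_l^bY|,\tag{12}$$
$$|\Pi_j^bT_{ab}Y|\lesssim|\Pi_j^a\Pi_j^bY|+\mu|\Delta_{ab}Y|.\tag{13}$$

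**Lemma A.1** *Let $Y$ have order at least three and $|\Delta_{ab}Y|_\circ\lesssim1$. Suppose that $Y(e,e')$, contracted on legs $a,b$, is centred at $l$ whenever $e,e'$ are at site $l$. Then $T_{ab}Y$ is good. In particular, $T_{ab}$ preserves good tensors.*

**Proof:** We first show that $X(e,e')$ is centred at $l$. Its norm is bounded by the row sum bound, and the contribution of $W_0$ is centred.

The contribution of $W-W_0$ is a combination of tensors centred at various sites. Their remainders contribute $\lesssim\mu$ to $|\cdot|_\star$, by the row sum bound. Their local parts contribute $\lesssim\mu$ to $|\cdot|$, by the Euclidean row bound and the first inequality in (11).

Now
$$T_{ab}Y=\sum_l\sum_{e,e'\text{ at }l}\bar\Sigma e\otimes\bar\Sigma e'\otimes X(e,e').$$
The second inequality in (11) gives the required decomposition. The bound on $|T_{ab}Y|_\circ$ follows from (12) for legs $a,b$, and from commutation for the other legs. ∎

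### D. Correcting all pairs of legs

Fix the order $r$, and define
$$\rho_{ab}(Y)=\max_j|\Pi_j^a\Pi_j^bY|+\sqrt\mu\,|\Delta_{ab}Y|_\circ,\qquad\rho=\max_{a<b}\rho_{ab}.$$
Let $\Theta$ be the product of the operators $I-T_{ab}$ over all pairs, in any fixed order.

**Lemma A.2** *We have $\rho(\Theta Y)\lesssim\sqrt\mu\,\rho(Y)$ and $|\Theta Y-Y|_\circ+|\Theta Y-Y|_\star\lesssim\rho(Y)/\sqrt\mu$.*

**Proof:** We claim that, for every pair $\{a',b'\}\ne\{a,b\}$,
$$\rho_{a'b'}(T_{ab}Y)\lesssim\rho_{a'b'}(Y)+\sqrt\mu\,\rho(Y).\tag{14}$$
In the second term of $\rho_{a'b'}$, the projectors on leg $a$ or $b$ are handled by (12). If the pairs are disjoint, all the other projectors commute with $T_{ab}$, and (14) follows.

It remains to treat a pair $\{b,c\}$. Applying (13) to $\Pi_j^cY$ gives
$$|\Pi_j^b\Pi_j^cT_{ab}Y|\lesssim|\Pi_j^b\Pi_j^cY|+\mu|\Delta_{ab}Y|_\circ.$$
For a leg $k\notin\{a,b\}$, apply (13) at site $l$ to $\Pi_l^c\Pi_j^kY$, and sum the squares over $l$. This gives
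$$|\Pi_j^k\Delta_{bc}T_{ab}Y|\lesssim|\Pi_j^k\Delta_{bc}Y|+\mu|\Pi_j^k\Delta_{ab}Y|.$$
These two estimates prove (14).

Each factor $I-T_{ab}$ sets $\rho_{ab}$ to zero and increases $\rho$ by at most a bounded factor. By (14), the later factors raise $\rho_{ab}$ to at most a constant times $\sqrt\mu\,\rho(Y)$. This proves the first assertion.

Finally, $Y-\Theta Y$ is a sum of boundedly many terms $T_{ab}Y'$ with $\rho(Y')\lesssim\rho(Y)$. The second assertion follows from (12) and commutation. ∎

We can now carry out the induction. Let $3\le r\le2d$. Suppose that the cumulants of order less than $r$ satisfy (9), lie in the tensor powers of $\mathcal V$, and are good from order three onward.

They define a functional on $\mathcal P_{r-1}$. Extend it arbitrarily to $\mathcal P_r$, and let $\kappa^0$ be its cumulant of order $r$. This symmetric tensor satisfies (9), but need not belong to $\mathcal V^{\otimes r}$.

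The right side of (9) lies in $\mathcal V^{\otimes(r-2)}$ and is centred at the common site of $e,e'$. Also $|\Delta_{ab}\kappa^0|_\circ\lesssim1$. For a projector on leg $a$ or $b$, this follows from centredness. For a projector on another leg $k$, use (9) and
$$\sum_e|\Pi_j^k\kappa_l(e)|^2=|\Pi_j^k\kappa_l|^2\lesssim1\qquad(l<r).$$
Hence $\rho(\kappa^0)\lesssim1$, and every $T_{ab}\kappa^0$ is good and belongs to $\mathcal V^{\otimes r}$.

By Lemma A.2, $\Theta^t\kappa^0$ converges as $t\to\infty$, and $\rho$ vanishes on the limit. Put
$$\kappa=\kappa^0-\lim_{t\to\infty}\Theta^t\kappa^0.$$
Then $\Delta_{ab}\kappa=\Delta_{ab}\kappa^0$ for all pairs, so $\kappa$ satisfies (9).

Each $(I-\Theta^t)\kappa^0$ is a signed sum of nonempty products of the operators $T_{ab}$ applied to $\kappa^0$. Therefore $\kappa\in\mathcal V^{\otimes r}$. For $t=3$ there are boundedly many terms, all good by Lemma A.1. By Lemma A.2, the difference $\kappa-(I-\Theta^3)\kappa^0$ is $\lesssim\mu$ in both $|\cdot|_\circ$ and $|\cdot|_\star$. Thus $\kappa$ is good.

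Symmetrizing $\kappa$ preserves all these properties and gives $\kappa_r$.

### E. Positivity

Since $\kappa_k(e)$ is centred, every entry of $\kappa_k$ at distinct sites is $O(\mu)$. Hence $L$ is $O(\mu)$ on every nonconstant monomial with distinct sites. The mass that $L$ assigns to an outcome of $d$ coordinates is then its mass under $\bigotimes\nu_i$, plus $O(\mu)$. This is positive for small $\mu$.

Now let $H=M$. For a symmetric tensor $F$ of order $k$, define the Wick polynomial
$$q_F(u)=\langle F,\nabla_\theta^k\rangle\, e^{\langle\theta,u\rangle-\Phi(\theta)}\big|_{\theta=0}.$$
Its leading term is $\langle F,u^{\otimes k}\rangle$.

Give the symmetric tensors in $\mathcal V^{\otimes k}$ the inner product $\langle F,\Sigma^{\otimes k}G\rangle$. The orthogonal complement of the test tensors is spanned by symmetrizations of $P_{\mathcal V}e\otimes P_{\mathcal V}e'\otimes Z$. Here $P_{\mathcal V}$ projects onto $\mathcal V$, the vectors $e,e'$ have the same site, and $Z\in\mathcal V^{\otimes(k-2)}$. The corresponding polynomials reduce to lower degree by (8) and the linear constraints.

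By induction on the degree, every $q\in\mathcal P_d$ is congruent, modulo these relations, to $\sum_{k\le d}q_{F_k}$, with symmetric test tensors $F_k\in\mathcal V^{\otimes k}$. No step raises the degree, so the reduction does not change $L[q^2]$.

The products of Wick polynomials have generating function $\exp(\Phi(\theta+\theta')-\Phi(\theta)-\Phi(\theta'))$. Consequently,
$$L[q_Fq_G]=\sum\Big\langle\bigotimes_B\kappa_{|B|},F\otimes G\Big\rangle,$$
where the sum is over partitions of the legs in which every block $B$ meets both $F$ and $G$.

View each $\kappa_{|B|}$ as an operator between the spaces of test tensors on its two sides. If $|B|\ge3$, one side has at least two legs, so the local parts vanish and the operator has norm $\lesssim\mu$. A test tensor belongs to the tensor product of the test spaces of its blocks, and operator norms multiply under tensor products. Thus every partition with a block of size at least three contributes $O(\mu)|F||G|$.

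The remaining partitions are pairings, and they occur only when the orders agree. We conclude that
$$L[q^2]\ge\sum_kk!\langle F_k,\Sigma^{\otimes k}F_k\rangle-O(\mu)\sum_k|F_k|^2\ge\big(K^{-d}-O(\mu)\big)\sum_k|F_k|^2\ge0.\qquad∎$$

## APPENDIX B
## PROOFS OF TWO LEMMAS

### A. Proof of Lemma IV.3

Start from a profile with $R_1>\delta$, and with $R_2>\delta$ if $\delta<\delta^*$. Represent it as $\nu(g,\omega)$, where $\omega$ consists of $\alpha$ and independent auxiliary randomness.

Apply a slight Ornstein–Uhlenbeck smoothing in $g$, and mix in a little of the uniform law. The strict inequalities persist, and the masses become uniformly Lipschitz and bounded below.

By the Hermite expansion, $\psi$ is a power series with nonnegative coefficients and $\psi(1)=1$. We have $\psi(0)>0$, because $h$ is bounded below by a positive constant when $\alpha=\alpha_1$. Let $\lambda\in(0,1]$ be the least fixed point of $\psi$. With $g'$ an independent standard normal, define
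$$\nu'(g,\omega)=\mathbb E_{g'}\,\nu(\sqrt\lambda\,g+\sqrt{1-\lambda}\,g',\omega).$$
Then $\mathbb E[gh']=\sqrt\lambda\,\mathbb E[gh]$ and $\mathbb Eh'^2=\psi(\lambda)\mathbb Eh^2=\lambda\mathbb Eh^2$. So $R_1$ is unchanged. The new correlation function is $\psi(\lambda t)/\lambda$, which exceeds $t$ on $[0,1)$.

The new variance is $s'^2=s_1^2+s_2^2$, where $s_1^2=\mathbb E_{g'}s^2$ and $s_2^2=\operatorname{Var}_{g'}h$. We have $\mathbb Es_1\ge\mathbb Es$ and $\mathbb Es_1^2=\mathbb Es^2$. Moreover,
$$\mathbb Es_2\ge\mathbb E\big[g'h(\sqrt\lambda\,g+\sqrt{1-\lambda}\,g',\omega)\big]=\sqrt{1-\lambda}\,\mathbb E[gh],\qquad\mathbb Es_2^2=(1-\lambda)\mathbb Eh^2.$$
Convexity of the Euclidean norm now gives
$$(\mathbb Es')^2\ge(\mathbb Es_1)^2+(\mathbb Es_2)^2\ge\min(R_1,R_2)\,\mathbb Es'^2.$$
The condition $R_2>\delta$ is therefore preserved.

Finally, put $\gamma=\delta/R_1$. Replace the argument $g$ by $\sqrt\gamma\,g+\sqrt{1-\gamma}\,\zeta$, where $\zeta$ is a new standard normal included in $\omega$. This makes $R_1=\delta$ and leaves $R_2$ unchanged. It replaces the current $\psi(t)$ by $\psi(1-\gamma+\gamma t)\ge\psi(t)$. ∎

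### B. Proof of Lemma IV.4

Constants below depend only on $K_0$ and $\delta$. Put
$$b_i=\frac{ns_i}{\sum_js_j},\qquad D_i=\frac1{b_i}-1,\qquad\phi(t)=\sum_i\frac1{1+tD_i},$$
and $D=\operatorname{diag}(D_i)$. Then $\phi(1)=n$ and $\phi'(1)=-\sum b_i(1-b_i)\le-cn$. Since $\phi$ is convex, there is a constant $t_0>1$ such that $1+tD_i\ge c$ and $\phi'\le-cn$ on $[0,t_0]$. Fix $t_1=(1+t_0)/2$, so that $\phi(t_1)\le(1-c)n$.

By (5) and Lemma IV.1, w.h.p.
$$\sum_i(1+t_1D_i)u_i^2\ge(1+c)|u|^2\qquad(u\in\ker A).\tag{15}$$
By a union bound, this remains true when any one coefficient $1+t_1D_i$ is replaced by $N^{-1/2}$.

By (15), the compression of $D$ to $\ker A$ has its eigenvalues in $[c,C]$. Let $G$ be its inverse, extended by zero. We show that a multiple of $G^2$ has approximately the required entries.

*Removing one column.* Let $a_i$ be column $i$ of $A$. Define $G_i$ like $G$, but on $\ker A\cap e_i^\perp$. Let $Jv$ minimize $u^TDu$ subject to $Au=v$, and define $J_iv$ with the additional constraint $u_i=0$.

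The matrices $G_i$ and $J_i$ do not depend on $a_i$. By (15) and the singular value bounds, $G_i$, $J_i$ and $J$ have bounded norm w.h.p., uniformly in $i$.

The vector $q_i=e_i-J_ia_i$ lies in $\ker A$ and is $D$-orthogonal to $\ker A\cap e_i^\perp$. With $\lambda_i=a_i^TJ_i^TDJ_ia_i$, it follows that
$$G=G_i+G_{ii}\,q_iq_i^T,\qquad G_{ii}=\frac1{D_i+\lambda_i},\qquad J_i=J-q_ie_i^TJ.\tag{16}$$
Thus $J_i-J$ has rank at most one and bounded norm. Concentration of Gaussian quadratic forms in $a_i$ gives, uniformly in $i$,
$$\lambda_i=\operatorname{tr}(J^TDJ)/n+o(1),\qquad|q_i|^2=1+\operatorname{tr}(J^TJ)/n+o(1).$$

*The diagonal.* Apply the modified form of (15) to $q_i$. It gives $t_1\lambda_i\ge1-N^{-1/2}$, so $1/\lambda_i\in(0,t_0]$.

The identity $\operatorname{tr}(DG)=N-n$ reads $\sum_i(1+D_i/\lambda_i)^{-1}=n$. Hence $\phi(1/\lambda_1)=\phi(1)+o(N)$. Since $\phi'\le-cn$ on $[0,t_0]$, we get $\lambda_i=1+o(1)$ and $G_{ii}=b_i+o(1)$.

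As $(G^2)_{ii}=G_{ii}^2|q_i|^2$, the matrix
$$M_1=\Big(\frac{\sum_js_j}{n|q_1|}\Big)^2G^2$$
has diagonal entries $s_i^2+o(1)$. Its range is $\ker A$, and its nonzero eigenvalues lie in $[c,C]$.

*The off-diagonal entries.* By (16), the off-diagonal part of $M_1e_i$ is a combination, with bounded coefficients, of $J_ia_i$ and $G_iJ_ia_i$. Given the other columns, these two vectors are Gaussian, with covariance of norm $O(1/N)$. Gaussian concentration and a union bound give
$$\max_i\sum_{j\ne i}(M_1)_{ij}^4\le C/N,\qquad\max_i|Z^TM_1e_i|=o(1).\tag{17}$$
In particular, the off-diagonal entries are uniformly $o(1)$.

*The entrywise square.* We can realize $P$ as the projector onto the range of an $N\times k$ standard Gaussian matrix $\Gamma$, where $k=N-n$. Then $M_1\succeq cP\succeq c\,\Gamma\Gamma^T/k$ w.h.p.

El Karoui's theorem on kernel matrices [23, Theorem 2.1], applied to the square function, states that
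$$\big\|(\Gamma\Gamma^T/k)\circ(\Gamma\Gamma^T/k)-I-k^{-1}\mathbf 1\mathbf 1^T\big\|\to0$$
in probability. By the Schur product theorem, $M_1\circ M_1\succeq cI$.

Suppose that $(M_1\circ M_1)w=v$ and $\max|v_i|\le1$. Then $|w|\le C\sqrt N$, and (17) gives
$$(M_1)_{ii}^2|w_i|\le1+\Big(\sum_{j\ne i}(M_1)_{ij}^4\Big)^{1/2}|w|\le C.$$
Hence $\|(M_1\circ M_1)^{-1}\|_\infty\le C$.

*Removing the columns of $Z$.* Since $Z^TPZ\to(1-\delta)I$, we have $Z^TM_1Z\succeq cI$ w.h.p. Put
$$M=M_1-M_1Z(Z^TM_1Z)^{-1}Z^TM_1.$$
This matrix is positive semidefinite, with range $\ker A\cap\ker Z^T$. Its nonzero eigenvalues are those of a compression of $M_1$ within its range, so they lie in $[c,C]$.

By (17), the rows of $M-M_1$ have norm $o(1)$, uniformly. Therefore $M$ has the required entries, and $\|M\circ M-M_1\circ M_1\|_\infty=o(1)$. The bound on the inverse passes from $M_1$ to $M$. ∎
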